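# Forgetting without erasure in highly diluted Hebbian networks

Claude

*Autonomous unpublished manuscript*

## Abstract

An attractor network that learns continuously can retrieve only its most recent memories. We ask whether the older ones have also disappeared from its synapses. We consider $N$ neurons with $K$ random connections each, where $K\to\infty$ and $K=N^{o(1)}$. Random binary patterns are stored by a Hebbian rule whose traces decay exponentially over $\tau K$ presentations. For every $\tau$ and every level of Gaussian synaptic noise, we prove an exact formula for the best accuracy with which a memory of age $sK$, $s>0$, can be reconstructed from the weights and a vanishingly weak cue. Noiseless weights undergo a sharp transition at $\tau_c=1/\ln 2$. For $\tau\le\tau_c$, which includes the time scale that is optimal for attractor retrieval, they retain a fraction $1-o(1)$ of the information in an arbitrarily long past. For $\tau>\tau_c$ the fraction is $\tau_c/\tau$. If weak cues are supplied for a sufficiently long window of patterns, a local algorithm attains the formula to any fixed accuracy in $O(NK^2)$ operations. At high synaptic precision, with $\tau$ just below $\tau_c$, the number of recovered memories reaches the Shannon limit to leading order.

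## I. Introduction

A network that never stops learning must weaken old memories to make room for new ones. Palimpsest models do this by letting synaptic modifications decay or saturate [1–4]. They avoid the collapse of an overloaded Hopfield network, but they retrieve considerably fewer memories than a network with an optimally chosen load.

Pereira-Obilinovic, Aljadeff and Brunel [5] analyzed this tradeoff in a sparse network of rate units with exponentially decaying Hebbian weights. In their theory, aging memory states can turn chaotic, and they eventually become unstable toward recent memories. At the best forgetting time scale, $\tau\approx0.6$, about $0.18K$ patterns are retrieved.

This leaves open whether older memories have been erased or are only out of reach of the dynamics. The usual way to separate storage from retrieval is an ideal observer who correlates the weights with one known pattern [6–8]. That observer treats all other patterns as noise, although they could be estimated and subtracted.

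Here we solve the reconstruction problem for the connectivity of Ref. [5] in the highly diluted limit, with no restriction on the observer's computation. We obtain the optimal forgetting curve for recall from a weak cue (Theorem 1). We show that noiseless weights with $\tau\le1/\ln2$ determine almost all of the past, however long (Theorem 2). Given weak cues for many patterns at once, the curve is attained by an efficient algorithm that combines retrieval with unlearning (Theorem 3). At high precision, no other learning rule stores more information to leading order (Corollary 1).

The threshold has a simple interpretation. Each presentation brings $N\ln2$ nats. It also shrinks about $NK$ weights by a factor $e^{-1/(\tau K)}$, which frees $N/\tau$ nats. We prove that the Hebbian rule makes full use of the freed room.

## II. Model

Each ordered pair $i\ne j$ of neurons is joined by a synapse independently with probability $K/N$. The pattern of age $\mu=0,1,2,\dots$ is $\eta^\mu\in\{-1,1\}^N$, and all entries are independent and uniform. As in Ref. [5], the weights are

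$$J_{ij}=\frac AK\sum_{\mu\ge0}w_\mu\eta_i^\mu\eta_j^\mu,\qquad w_\mu=w(\mu/K),\qquad w(s)=e^{-s/\tau}.\tag{1}$$

The gain $A$ is irrelevant to reconstruction, so we rescale. The observer knows the parameters and the graph. On each synapse $e=(i,j)$ it sees

$$Y_e=S_e+\varepsilon Z_e,\qquad S_e=K^{-1/2}\sum_{\mu\ge0}w_\mu\eta_i^\mu\eta_j^\mu .\tag{2}$$

The $Z_e$ are independent standard Gaussians, and $\varepsilon\ge0$. The variance of $S_e$ tends to $\tau/2$. We write $Y$ for the graph together with these values. Throughout, $\tau$ and $\varepsilon$ are fixed as $N\to\infty$, and

$$K\to\infty,\qquad \ln K=o(\ln N).\tag{3}$$

This includes the scaling $K=2\ln N$ used in most simulations of Ref. [5].

A *cue of strength* $\gamma$ for pattern $\mu$ is $\xi^\mu=\sqrt\gamma\,\eta^\mu+z^\mu$, where $z^\mu$ is an independent standard Gaussian vector. The *optimal overlap* given data $D$ is

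$$\frac1N\,\mathbb E\big[\eta^\mu\cdot\mathbb E(\eta^\mu\mid D)\big]=1-\min_{\hat\eta}\frac1N\,\mathbb E\|\eta^\mu-\hat\eta(D)\|^2 .\tag{4}$$

We denote it by $m_N(\mu)$ when $D$ consists of $Y$ and a cue for pattern $\mu$ alone, of any strength $\gamma_N$ satisfying

$$K/N\ll\gamma_N\ll1.\tag{5}$$

Such a cue gives vanishing overlap by itself, and it may carry as few as $N^{o(1)}$ bits.

**Lemma 1.** *The overlap $m_N(\mu)$ is nonincreasing in $\mu$. So is the optimal overlap when all patterns have cues of the same strength.*

*Proof.* Let $\rho=e^{-1/(\tau K)}$. The observer can draw a new pattern $\eta$, with its cue if needed, and new noise $Z'$. It can then form $\rho Y_e+K^{-1/2}\eta_i\eta_j+\varepsilon\sqrt{1-\rho^2}\,Z'_e$. This is an instance of Eq. (2) in which every original pattern is one step older. Processing the data cannot increase the overlap (4). ∎

## III. Forgetting curve and capacity

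### A. Formalism

Entropy $H$ and mutual information $I$ are measured in nats. We use the I-MMSE identity [9]. If $X$ is a bounded random vector and $O=\sqrt g\,X+z$, with $z$ standard Gaussian and independent of $(X,D)$, then

$$\frac{d}{dg}I(X;O\mid D)=\frac12\,\mathbb E\|X-\mathbb E(X\mid O,D)\|^2 .\tag{6}$$

For one binary variable observed at strength $g$, the optimal overlap is

$$\psi(g)=\mathbb E\tanh(g+\sqrt g\,z)=\mathbb E\tanh^2(g+\sqrt g\,z).\tag{7}$$

This function is increasing and strictly concave, with $\psi(0)=0$, $\psi'(0)=1$ and $\psi(\infty)=1$ [10, Sec. 3.2]. It is smooth for $g>0$.

Let $q(\lambda)$ be the largest root of $q=\psi(\lambda q)$. It is continuous, vanishes exactly for $\lambda\le1$, and tends to $q(\infty)=1$. Set

$$f(\lambda)=\frac14\int_0^\lambda\big(1-q(x)^2\big)\,dx .$$

We also need versions of these functions with a cue. For $\gamma>0$, concavity shows that $q=\psi(\gamma+\lambda q)$ has a unique root $q(\lambda,\gamma)$ in $[0,1]$, at which $\lambda\psi'<1$. This root is therefore smooth and increasing in both arguments, and implicit differentiation gives $\partial_\lambda q=q\,\partial_\gamma q$. As $\gamma\downarrow0$ it decreases to $q(\lambda,0):=q(\lambda)$, locally uniformly by Dini's theorem. Define

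$$G(\lambda,\gamma)=\frac12\int_\gamma^\infty\big(1-q(\lambda,g)\big)\,dg .$$

Integrating $\partial_\lambda q=q\,\partial_\gamma q$ in both variables yields

$$f_\gamma(\lambda):=\frac14\int_0^\lambda\big(1-q(x,\gamma)^2\big)\,dx=G(0,\gamma)-G(\lambda,\gamma).\tag{8}$$

By Eq. (6), $G(0,\gamma)$ is the entropy of one binary variable given its cue. By dominated convergence, $G(\infty,\gamma)=0$. Hence $f_\gamma$ increases strictly to $G(0,\gamma)$, and in particular $f(\infty)=\ln2$.

The order parameter of the theory is the root $\Lambda$ of

$$\tau f(\Lambda)+\frac{\varepsilon^2\Lambda}{2}=1.\tag{9}$$

There is exactly one finite root unless $\varepsilon=0$ and $\tau\le1/\ln2$. In that case we set $\Lambda=\infty$. As $\varepsilon\downarrow0$, the root increases to its value at $\varepsilon=0$.

### B. The forgetting curve

**Theorem 1.** *Assume (3) and (5), and fix $\tau>0$ and $\varepsilon\ge0$. If $\mu/K\to s\in(0,\infty)$, then*

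$$m_N(\mu)\longrightarrow q\big(\Lambda e^{-2s/\tau}\big).$$

A memory can thus be recalled with nonzero overlap exactly when $s<s_*=\frac\tau2\ln\Lambda$. Noiseless weights have three regimes:

- For $\tau\le1/\ln2$, memories of every age $s>0$ are recalled with overlap tending to one.
- For $1/\ln2<\tau<4$, recall is imperfect at every age $s>0$ and ends at a finite $s_*$.
- For $\tau\ge4$, no memory of age $s>0$ can be recalled from a weak cue.

Since $f<\ln2$, Eq. (9) also gives, for $\varepsilon>0$,

$$\Lambda\ge2(1-\tau\ln2)/\varepsilon^2.\tag{10}$$

For example, take $\tau=0.6$. Noise equal to 10% of the standard deviation of the weights gives $s_*>1.7$, and 1% gives $s_*>3.1$. The attractor dynamics of Ref. [5] reach about $0.18$.

### C. Transition to erasure

Theorem 1 concerns ages of order $K$. The next result has no restriction on age.

**Theorem 2.** *Assume (3) and $\varepsilon=0$.*

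*(a) For every sequence of positive integers $n=n_N$, however fast it grows,*

$$\frac{I(\eta^0,\dots,\eta^{n-1};Y)}{nN}\longrightarrow\min\Big\{\ln2,\ \frac1\tau\Big\}.$$

*(b) Suppose that $\tau\le1/\ln2$ and that every pattern has a cue of fixed strength $\gamma>0$, however small. Then the optimal overlap tends to one uniformly over all ages $\mu\ge0$.*

### D. Capacity

**Theorem 3.** *Assume (3), and fix $\tau>0$, $\varepsilon\ge0$ and $s_0,\delta>0$. There is a constant $L$ such that the following holds for every fixed $\gamma>0$. Given $Y$ and cues of strength $\gamma$ for all $\mu<LK$, an algorithm using $O(NK^2)$ real operations in expectation returns estimates $x^\mu$ with*

$$\limsup_{N\to\infty}\frac1N\,\mathbb E\|\eta^\mu-x^\mu\|^2\le1-q\big(\Lambda e^{-2s/\tau}\big)+\delta$$

*whenever $\mu/K\to s\le s_0$.*

There are about $NK$ synapses, so recalling $sK$ patterns amounts to storing $s$ bits per synapse. Under any learning rule, weights of mean square $\tau/2$ read through Gaussian noise of variance $\varepsilon^2$ convey at most

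$$C=\tfrac12\log_2\big(1+\tau/(2\varepsilon^2)\big)$$

bits per synapse. This is the capacity of the Gaussian channel.

**Corollary 1.** *Fix $\delta\in(0,1)$. Let $C\ge2$, set $\tau=(1-1/C)/\ln2$, and take the corresponding $\varepsilon$. In the setting of Theorem 1 or of Theorem 3, every age*

$$0<s\le C-\tfrac12\log_2C-O_\delta(1)$$

*can be recalled with limiting mean square error at most $\delta$ per neuron.*

*Proof.* Equation (10) gives $\Lambda\ge4(4^C-1)/(C\tau)$. Choose $\lambda_\delta$ with $q(\lambda_\delta)\ge1-\delta/2$. The theorems give the required error for $s\le\frac\tau2\ln(\Lambda/\lambda_\delta)=\frac12(1-1/C)\log_2(\Lambda/\lambda_\delta)$. ∎

## IV. Reconstruction dynamics

In this section $\varepsilon>0$. Pattern $\mu$ has a cue of strength $\gamma_\mu=\gamma(\mu/K)$, where $\gamma(\cdot)\ge0$ is a step function with finitely many steps. For later use, we keep each synapse independently with probability $d/2$, where $0<d\le2$. We ignore directions, so the mean degree is asymptotically $dK$.

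### A. The algorithm

Each pattern is estimated by retrieval dynamics, using weights from which the current estimates of other patterns have been subtracted. To prevent self-reinforcement, each subtraction leaves out a small group of synapses and a small group of patterns.

Fix integers $T<M$. Give each synapse $e$ an independent uniform *color* $a(e)\in\{1,\dots,M\}$. The *class* of pattern $\mu$ is $[\mu]=\mu\bmod M$.

For $t\le T$, let $U$ be a set of $k\ge t$ colors and $P$ a set of $l\ge t$ classes. Put $x_i^\mu(t,U,P)=0$ if $t=0$ or $[\mu]\notin P$. For $e=\{i,j\}$, define the residual weight

$$R_e(t,U,P)=Y_e-K^{-1/2}\sum_\kappa w_\kappa\,x_i^\kappa(t,U,P)\,x_j^\kappa(t,U,P).\tag{11}$$

For $[\mu]\in P$, the update is

$$x_i^\mu(t+1,U,P)=\tanh\Big[\sqrt{\gamma_\mu}\,\xi_i^\mu+\frac{w_\mu}{v_t^{k-1,l-1}\sqrt K}\sum_{\substack{e=\{i,j\}\\ a(e)\in U}}R_e\big(t,U\setminus a(e),P\setminus[\mu]\big)\,x_j^\mu\big(t,U\setminus a(e),P\big)\Big].\tag{12}$$

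The gains are deterministic. Starting from $\Gamma_0^{k,l}=0$, they are given by

$$\begin{aligned}
m_t^{k,l}(s)&=\psi\big(\Gamma_t^{k,l}(s)\big),\\
v_t^{k,l}&=\varepsilon^2+\int_0^\infty w(s)^2\Big[1-\frac lM\,m_t^{k,l}(s)^2\Big]ds,\\
\Gamma_{t+1}^{k,l}(s)&=\gamma(s)+\frac{dk}M\,\frac{w(s)^2\,m_t^{k-1,l}(s)}{v_t^{k-1,l-1}}.
\end{aligned}\tag{13}$$

### B. Exactness of the mean field equations

Write $u_i^\mu=\eta_i^\mu x_i^\mu$.

**Proposition 1.** *Assume (3), and fix $(t,U,P)$.*

*(i) Let $\mu\ne\nu$ lie in the same class of $P$, and let $\mu/K\to s$ and $\nu/K\to s'$, where $\gamma$ is continuous at $s$ and $s'$. Then $(u_i^\mu,u_i^\nu)$ converges in law to a pair of independent variables $\tanh(\Gamma+\sqrt\Gamma z)$, with $\Gamma=\Gamma_t^{k,l}(s)$ and $\Gamma=\Gamma_t^{k,l}(s')$. In particular, $\mathbb E(\eta_i^\mu-x_i^\mu)^2\to1-m_t^{k,l}(s)$.*

*(ii) Conditionally on a synapse $e$ being present with $a(e)\notin U$, we have $\mathbb E R_e(t,U,P)^2\to v_t^{k,l}$.*

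*Proof.*

**Step 1: reduction to a tree.** The estimates at a neuron depend only on its neighborhood of radius $T$. Breadth-first exploration couples this neighborhood to a Galton–Watson tree with Poisson$(dK)$ offspring, with failure probability $K^{O(T)}/N$. In (ii), after $e$ is deleted, the neighborhoods of its endpoints couple to two independent trees. Since $|x|\le1$ and $|R_e|\le\varepsilon|Z_e|+O(\sqrt K)$, assumption (3) makes the failure event negligible. We work on trees from now on.

**Step 2: symmetries.** Two properties follow from Eqs. (11) and (12) by induction.

- (S1) The estimates $x(t,U,P)$ use only synapses with colors in $U$ and cues with classes in $P$.
- (S2) Reversing the sign of the whole cue $\xi^\kappa$, with $Y$ fixed, reverses $x^\kappa$. All other estimates and all residuals are unchanged.

Reversing both $\eta^\kappa$ and $\xi^\kappa$ throughout a tree preserves the law, the weights and all the variables $u$. Consequently, the signs $(\eta_i^\kappa)_\kappa$ at the root are independent and uniform conditionally on all the variables $u$.

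**Step 3: (i) implies (ii).** Let $i$ and $j$ be the roots of two independent trees. Statement (i) implies

$$\frac1K\sum_\kappa w_\kappa^2\,(1-u_i^\kappa u_j^\kappa)^2\longrightarrow v_t^{k,l}-\varepsilon^2\quad\text{in }L^2.\tag{14}$$

Indeed, if $[\kappa]\in P$, Eq. (7) shows that the mean of $(1-u_i^\kappa u_j^\kappa)^2$ tends to $1-2m^2+m^2=1-m^2$, with $m=m_t^{k,l}$ evaluated at the limiting age. If $[\kappa]\notin P$, this factor equals one. Within a class, covariances tend to zero for almost every pair of ages. By dominated convergence, each of the $M$ class sums has the required limiting mean and vanishing variance.

Now

$$R_e=\varepsilon Z_e+K^{-1/2}\sum_\kappa w_\kappa\,\eta_i^\kappa\eta_j^\kappa\,(1-u_i^\kappa u_j^\kappa).\tag{15}$$

By (S1) and Step 2, the cross terms in $\mathbb E R_e^2$ vanish. This proves (ii).

**Step 4: a change of measure.** Statement (i) is trivial for $t=0$. Assume it at time $t$ for all admissible sets, and consider $(t+1,U,P)$ at the root $o$. Discard the synapses with colors outside $U$. For a child $j$ joined to $o$ by a synapse of color $a$, write

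$$\sigma_j^\kappa=\eta_o^\kappa\eta_j^\kappa,\qquad u_j^\kappa=u_j^\kappa(t,U\setminus a,P),\qquad R_j=R_{oj}(t,U\setminus a,P\setminus[\mu]).$$

Put $v=v_t^{k-1,l-1}$ and $d'=dk/M$. Equation (12) becomes

$$u_o^\mu=\tanh\big(\gamma_\mu+\sqrt{\gamma_\mu}\,\eta_o^\mu z_o^\mu+h^\mu\big),\qquad h^\mu=\frac{w_\mu}{v\sqrt K}\sum_j\sigma_j^\mu u_j^\mu R_j .$$

The same formula holds for $\nu$ with the same $R_j$, because $[\nu]=[\mu]$. By (S1), the Gaussians $\eta_o^\mu z_o^\mu$ and $\eta_o^\nu z_o^\nu$ are independent of each other and of $(h^\mu,h^\nu)$.

Let $\mathbb P$ be the true law. Let $\mathbb Q$ be the law in which the contribution

$$\beta_j=K^{-1/2}(w_\mu\sigma_j^\mu+w_\nu\sigma_j^\nu)$$

is omitted from each weight $Y_{oj}$. The variables $Z_j=(Y_{oj}-S_{oj}+\beta_j)/\varepsilon$ are independent standard Gaussians under $\mathbb Q$, and

$$\ln\frac{d\mathbb P}{d\mathbb Q}=\ell-\frac1{2\varepsilon^2}\sum_j\beta_j^2,\qquad \ell=\frac1\varepsilon\sum_j\beta_jZ_j .$$

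By the law of large numbers, $\varepsilon^{-2}\sum_j\beta_j^2$ tends in probability to $\omega=d'(w(s)^2+w(s')^2)/\varepsilon^2$. The log-likelihood ratio therefore converges under $\mathbb Q$ to $\mathcal N(-\omega/2,\omega)$.

We use two standard consequences, both due to Le Cam [11, Ch. 6]. First, convergence in probability under one of the two laws implies it under the other. Second, suppose that a statistic and the log-likelihood ratio have a joint Gaussian limit under $\mathbb Q$. Then under $\mathbb P$ the statistic has a Gaussian limit with the same covariance, and its mean is shifted by its limiting covariance with the log-likelihood ratio.

**Step 5: empirical moments under $\mathbb Q$.** Let $m=m_t^{k-1,l}(s)$. We claim that, in probability,

$$\frac1K\sum_j(u_j^\mu R_j)^2\to d'mv,\qquad \frac1K\sum_ju_j^\mu R_jZ_j\to d'm\varepsilon,\qquad \frac1{K^2}\sum_j(R_j^4+Z_j^4)\to0,\tag{16}$$

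and likewise for $\nu$.

Fix a color $a$. Let $\mathcal G_a$ record the number of children of color $a$, and everything outside their subtrees and connecting synapses. By (S1), it determines $x_o(t,U\setminus a,P\setminus[\mu])$. Given $\mathcal G_a$, the summands of color $a$ are therefore independent and identically distributed.

Under $\mathbb Q$, the residual $R_j$ is given by Eq. (15) without the terms $\kappa=\mu,\nu$. By Step 2, applied to the subtree of $j$, the signs in this sum are independent and uniform given $\mathcal G_a$, $Z_j$ and the variables $u$ of that subtree. Averaging over these signs and over $Z_j$ gives

$$\mathbb E(R_j^4\mid\mathcal G_a)=O(1),\qquad \mathbb E(u_j^\mu R_jZ_j\mid\mathcal G_a)=\varepsilon\,\mathbb E u_j^\mu,$$

$$\mathbb E\big((u_j^\mu R_j)^2\mid\mathcal G_a\big)=\mathbb E\big((u_j^\mu)^2(\varepsilon^2+\Sigma_j)\mid\mathcal G_a\big)+O(1/K).$$

Here $\Sigma_j$ is the left side of Eq. (14) for the pair $(o,j)$, with arguments $(t,U\setminus a,P\setminus[\mu])$.

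The subtree of $j$ has the same conditional law under $\mathbb P$ and $\mathbb Q$. Hence $\mathbb E(|\varepsilon^2+\Sigma_j-v|\mid\mathcal G_a)$ is the same random variable under both laws. It tends to zero in $\mathbb P$-probability by Eq. (14), and therefore in $\mathbb Q$-probability.

By induction, $\mathbb E u_j^\mu$ and $\mathbb E(u_j^\mu)^2$ both tend to $m$. The number of children of color $a$, divided by $K$, tends to $d/M$. The conditional Chebyshev inequality, summed over the $k$ colors, proves the first two limits in (16). Markov's inequality proves the third.

**Step 6: the Gaussian limit.** Reverse $\eta^\mu$ and $\xi^\mu$ in the subtree of a single child $j$, keeping all weights fixed. This preserves $\mathbb Q$, under which pattern $\mu$ is absent from $Y_{oj}$. It changes none of the $R_{j'}$, by (S1), and none of the $u_{j'}^\kappa$, by (S1) and (S2). It also preserves the $Z_{j'}$, and it reverses $\sigma_j^\mu$. The same holds for $\nu$.

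Under $\mathbb Q$, the signs $\sigma_j^\mu,\sigma_j^\nu$ are thus independent and uniform conditionally on the family $(u_j^\mu,u_j^\nu,R_j,Z_j)_j$. The vector $(h^\mu,h^\nu,\ell)$ is linear in these signs. By (16) and Lyapunov's central limit theorem, it has a centered Gaussian limit in which

$$\operatorname{Cov}(h^\mu,h^\nu)=0,\qquad \operatorname{Var}h^\mu=\operatorname{Cov}(h^\mu,\ell)=d'w(s)^2m/v,$$

and likewise for $\nu$.

By Step 4, the two fields are asymptotically independent Gaussians under $\mathbb P$, each with mean equal to its variance. Adding the cue terms gives $\Gamma_{t+1}^{k,l}$ and completes the induction. ∎

### C. The fixed point

Let $M\to\infty$ with $t$, $M-k$ and $M-l$ fixed. Since $\psi$ is Lipschitz and $v\ge\varepsilon^2$, the solution of Eq. (13) converges uniformly in $s$ to the solution of

$$m_{t+1}(s)=\psi\Big(\gamma(s)+\frac d{v_t}w(s)^2m_t(s)\Big),\qquad v_t=\varepsilon^2+\int_0^\infty w^2(1-m_t^2)\,ds,\qquad m_0=0.\tag{17}$$

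By induction, $m_t$ is nondecreasing in $t$ and $v_t$ is nonincreasing. Put $\hat\Lambda=d/v_\infty$. The limit $m_\infty(s)$ equals $q(\hat\Lambda w(s)^2,\gamma(s))$ where $\gamma(s)>0$, and zero elsewhere. In the variable $\lambda=\hat\Lambda w(s)^2$, the equation for $v_\infty$ reads

$$\frac{\varepsilon^2\hat\Lambda}2+\frac\tau4\int_0^{\hat\Lambda}(1-m_\infty^2)\,d\lambda=\frac d2.\tag{18}$$

Taking first $T$ and then $M$ large, the limiting error of the algorithm comes arbitrarily close to $1-m_\infty(s)$. Its limiting residual variance comes arbitrarily close to $d/\hat\Lambda$.

*Proof of Theorem 3.* Suppose first that $\varepsilon>0$. Choose $L>s_0$ with $2w(L)^2\le\varepsilon^2$, and use the profile $\gamma\mathbf 1_{[0,L)}$. Since $\hat\Lambda\le2/\varepsilon^2$, we have $q(\hat\Lambda w(s)^2)=0$ for $s\ge L$. Hence $m_\infty(s)\ge q(\hat\Lambda w(s)^2)$ for all $s$.

Equation (18) now gives $\hat\Lambda\ge\Lambda^{(d)}$, where $\Lambda^{(d)}$ solves Eq. (9) with right side $d/2$. Therefore, for every $\gamma>0$,

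$$m_\infty(s)\ge q\big(\Lambda^{(d)}w(s)^2\big).\tag{19}$$

Take $d=2$. By Dini's theorem, $m_t\to m_\infty$ uniformly on $[0,s_0]$, which gives the stated accuracy. Estimates with $\mu\ge LK$ vanish identically. Each of the finitely many triples $(t,U,P)$ thus costs $O(K)$ operations per synapse and per neuron.

If $\varepsilon=0$, the algorithm adds its own noise. The noise is chosen small enough to change $q(\Lambda w^2)$ by less than $\delta/2$ on $[0,s_0]$. ∎

## V. Optimality of the reconstruction

We now take $d=2$ and show that no observer does better. Following the area argument of Ref. [10], we integrate the error of the algorithm over the cue strength. The result will equal a lower bound on the entropy that the weights leave unresolved.

Give every pattern a cue of strength $\gamma_0>0$, and call these cues $\xi$. Assume that

$$\varepsilon>0\quad\text{or}\quad\tau G(0,\gamma_0)>1.\tag{20}$$

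For $y\ge\varepsilon^2$, let $\Lambda_0(y)$ be the finite root of

$$\tau f_{\gamma_0}(\Lambda_0)+y\Lambda_0/2=1.$$

Fix $L>0$. Put $n=\lceil LK\rceil$, $\theta=e^{-2L/\tau}$ and $\eta_<=(\eta^0,\dots,\eta^{n-1})$, and define

$$B=\frac L\tau-\frac14\int_{\varepsilon^2}^{\varepsilon^2/\theta}\Lambda_0(y)\,dy.\tag{21}$$

### A. Information about recent patterns

**Lemma 2.** *We have $\limsup I(\eta_<;Y\mid\xi)/(NK)\le B$. Without cues, $I(\eta_<;Y)\le nN/\tau$ for all $n$, $N$ and $\varepsilon\ge0$.*

*Proof.* Let $\iota(y)$ be the information between all patterns and the weights at noise variance $y>0$, conditionally on $\xi$. Given $\eta_<$, we can subtract its contribution and divide by $w_n$. What remains is the original model at noise variance $y/w_n^2$. For $\varepsilon>0$, the chain rule and Eq. (6) therefore give

$$I(\eta_<;Y\mid\xi)=\iota(\varepsilon^2)-\iota(\varepsilon^2/w_n^2)=\int_{\varepsilon^2}^{\varepsilon^2/w_n^2}\frac{\mathcal E(y)}{2y^2}\,dy,\tag{22}$$

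where $\mathcal E(y)=\mathbb E\sum_e(S_e-\mathbb E(S_e\mid Y,\xi))^2$ at noise variance $y$.

Estimating $S_e$ by $Y_e$ gives $\mathcal E(y)\le NKy$. Thus (22) is at most $nN/\tau$, with or without cues. Lower semicontinuity of mutual information extends this bound to $\varepsilon=0$, where $B=L/\tau$.

For $\varepsilon>0$, use the estimate $Y_e-(y/v)R_e$. Here $R_e$ is computed at time $T$ from all classes and all colors except $a(e)$, and $v=v_T^{M-1,M}$. By (S1), $R_e-\sqrt y\,Z_e$ is independent of $Z_e$. By Proposition 1(ii), the mean square error of the estimate tends to $y-y^2/v$.

For a constant cue profile, Eq. (18) gives $\hat\Lambda=\Lambda_0(y)$. Hence

$$\limsup\mathcal E(y)/(NK)\le y-y^2\Lambda_0(y)/2.$$

Since $w_n^2\to\theta$, the reverse Fatou lemma applied to (22) gives the bound $B$. ∎

### B. The area identity

Raise the cue strength of the patterns in $\eta_<$ to $\gamma\ge\gamma_0$. For this profile, Eq. (18) becomes

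$$\frac{\varepsilon^2\hat\Lambda}2+\tau\big[f_{\gamma_0}(\theta\hat\Lambda)+f_\gamma(\hat\Lambda)-f_\gamma(\theta\hat\Lambda)\big]=1.\tag{23}$$

The derivative of the bracket with respect to $\hat\Lambda$ is

$$\tfrac14\big[1-q(\hat\Lambda,\gamma)^2\big]+\tfrac\theta4\big[q(\theta\hat\Lambda,\gamma)^2-q(\theta\hat\Lambda,\gamma_0)^2\big]>0.$$

Under (20), there is therefore a unique finite root $\hat\Lambda(\gamma)$. It is smooth in $\gamma$ and continuous in $\varepsilon$. Because $f_\gamma\le G(0,\gamma)\to0$ as $\gamma\to\infty$, its endpoint values are

$$\hat\Lambda(\gamma_0)=\Lambda_0(\varepsilon^2),\qquad \hat\Lambda(\infty)=\Lambda_0(\varepsilon^2/\theta)/\theta .$$

For $s<L$, put $r(s,\gamma)=q(\hat\Lambda(\gamma)w(s)^2,\gamma)$.

**Lemma 3.** *We have*

$$\frac12\int_{\gamma_0}^\infty\!\int_0^L\big(1-r(s,\gamma)\big)\,ds\,d\gamma=L\,G(0,\gamma_0)-B.$$

*Proof.* Consider the potential

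$$\Phi(x,\gamma)=\frac12\ln x-\frac{\varepsilon^2x}4+\frac\tau2\int_{\theta x}^xG(\lambda,\gamma)\frac{d\lambda}\lambda-\frac\tau2\int_0^{\theta x}f_{\gamma_0}(\lambda)\frac{d\lambda}\lambda .$$

By Eqs. (8) and (23), $\partial_x\Phi=0$ at $x=\hat\Lambda(\gamma)$. At the same point, $\partial_\gamma\Phi=-\frac12\int_0^L(1-r)\,ds$. The double integral therefore equals $\Phi(\hat\Lambda(\gamma_0),\gamma_0)-\Phi(\hat\Lambda(\infty),\infty)$.

To evaluate the endpoints, define

$$F(y)=\Big[\frac12\ln x-\frac{yx}4-\frac\tau2\int_0^xf_{\gamma_0}(\lambda)\frac{d\lambda}\lambda\Big]_{x=\Lambda_0(y)} .$$

The bracket is stationary in $x$ at $\Lambda_0(y)$, so $F'(y)=-\Lambda_0(y)/4$. Substitution, again using Eq. (8), gives

$$\Phi(\hat\Lambda(\gamma_0),\gamma_0)=L\,G(0,\gamma_0)+F(\varepsilon^2),\qquad \Phi(\hat\Lambda(\infty),\infty)=F(\varepsilon^2/\theta)+L/\tau .$$

Subtracting proves the lemma. ∎

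**Proposition 2.** *Let $r_N(s,\gamma)$ be the optimal overlap of pattern $\lfloor sK\rfloor$, given $Y$ and the raised cues. Under (3) and (20), $r_N-r\to0$ in $L^1([0,L]\times[\gamma_0,\infty))$. Moreover, $I(\eta_<;Y\mid\xi)/(NK)\to B$.*

*Proof.* Section IV gives $\liminf r_N\ge r$ for $s<L$. When $\varepsilon=0$, this follows by adding noise and letting its variance tend to zero. Both $1-r_N$ and $1-r$ are bounded by the integrable function $1-\psi(\gamma)$. Hence $(r-r_N)_+\to0$ in $L^1$.

Raising the cues is equivalent to adding an independent observation of $\eta_<$ at strength $\gamma-\gamma_0$. As $\gamma\to\infty$, this observation reveals $\eta_<$. Equation (6) thus gives

$$\frac12\iint(1-r_N)=\frac{H(\eta_<\mid Y,\xi)}{NK}+o(1)=L\,G(0,\gamma_0)-\frac{I(\eta_<;Y\mid\xi)}{NK}+o(1).$$

By Lemmas 2 and 3, $\liminf\iint(r-r_N)\ge0$. The positive part of $r-r_N$ vanishes in $L^1$, so the negative part does too. The same display then gives the limit of the information. ∎

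*Upper bound in Theorem 1.* There is nothing to prove if $\Lambda=\infty$. Otherwise (20) holds for all small $\gamma_0$. Take $L>s$ and a small $\delta>0$. For large $N$, Lemma 1 and $\gamma_N\le\gamma_0$ give

$$m_N(\mu)\le r_N(s',\gamma)\qquad\text{for }s'\in[s-2\delta,s-\delta],\quad\gamma\in[\gamma_0,\gamma_0+\delta].$$

Average over this rectangle, apply Proposition 2, and let $\delta\to0$. We obtain

$$\limsup m_N(\mu)\le q\big(\Lambda_0(\varepsilon^2)w(s)^2,\gamma_0\big).$$

As $\gamma_0\to0$, the right side tends to $q(\Lambda w(s)^2)$. ∎

### C. Arbitrarily long histories

*Proof of Theorem 2(a).* Write $Y^0$ for the noiseless weights. Subtracting the first $\mu$ patterns and rescaling reproduces the noiseless model exactly. By the chain rule, for every $n$,

$$I(\eta^0,\dots,\eta^{n-1};Y^0)=n\,I(\eta^0;Y^0).\tag{24}$$

It therefore suffices to find the limit of $I(\eta^0;Y^0)/N$. By Lemma 2, this ratio is at most $\min\{\ln2,1/\tau\}$.

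For the lower bound, take $n=\lceil LK\rceil$, and let $Y$ have noise variance $\varepsilon^2=\theta$. Let $\iota_*$ be the analogue of $\iota$ without cues. Cues and weights are independent given the patterns, so $\iota_*\ge\iota$. Data processing and Eq. (22) give

$$n\,I(\eta^0;Y^0)\ge\iota_*(\theta)-\iota_*(\theta/w_n^2)\ge I(\eta_<;Y\mid\xi)-\iota_*(\theta/w_n^2).$$

Since $\theta/w_n^2\to1$, the Gaussian capacity bound makes the last term at most $NK(\tau/4+o(1))$. Proposition 2 and Eq. (21) yield

$$\liminf\frac{I(\eta^0;Y^0)}N\ge\frac1{2L}\int_\theta^1\tau f_{\gamma_0}(\Lambda_0(y))\,\frac{dy}y-\frac\tau{4L}.$$

As $y\to0$, we have $\tau f_{\gamma_0}(\Lambda_0(y))\to\min\{1,\tau G(0,\gamma_0)\}$. Also $\ln(1/\theta)=2L/\tau$. Letting $L\to\infty$ and then $\gamma_0\to0$ proves (a). ∎

*Proof of Theorem 2(b).* By (a), $H(\eta^0\mid Y^0)=o(N)$. Let $e_\mu$ be one minus the optimal overlap when all patterns have cues of strength $\gamma$.

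Apply Eq. (6) to cues for the first $n$ patterns only, with strength running from $0$ to $\gamma$. Throughout this range, the error per neuron for pattern $\mu$ is at least $e_\mu$. With Eq. (24), this gives

$$\frac{\gamma N}2\sum_{\mu<n}e_\mu\le H(\eta^0,\dots,\eta^{n-1}\mid Y^0)=n\,H(\eta^0\mid Y^0).$$

By Lemma 1, $e_\mu$ is nondecreasing. Letting $n\to\infty$ at fixed $N$ gives $\sup_\mu e_\mu\le2H(\eta^0\mid Y^0)/(\gamma N)$, which tends to zero. ∎

## VI. Recall from a single cue

It remains to prove the lower bound in Theorem 1, where only the target pattern has a cue. The observer will guess the cues required in Section IV and test each guess on reserved synapses. This produces, from the weights alone, a subspace of dimension $O(K)$ onto which the single cue is projected.

We may assume $\varepsilon>0$. The case $\varepsilon=0$ follows by adding noise and using the convergence of $\Lambda$ as $\varepsilon\downarrow0$.

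Fix $L>0$ with $2w(L)^2\le\varepsilon^2$, put $n=\lceil LK\rceil$, and fix $\delta\in(0,1)$. Reserve each synapse for testing independently with probability $\delta$. The others are training synapses, and they correspond to $d=2(1-\delta)$. The remaining constants will be chosen in the order $b,\gamma,T,M$.

### A. Candidate subspaces

Let $g_\pm$ be the densities of $\mathcal N(\pm\sqrt\gamma,1)$, and let $p$ be their total variation distance. Then $p\to0$ as $\gamma\to0$, and $g_\pm=(1-p)g_0+p\,\tilde g_\pm$ for suitable probability densities $g_0$ and $\tilde g_\pm$.

The observer places each pair $(i,\mu)$ with $\mu<n$ in a set $\mathcal D$, independently with probability $p$. For each pair outside $\mathcal D$ it draws a sample from $g_0$. For each pair in $\mathcal D$ it draws one sample from $\tilde g_+$ and one from $\tilde g_-$.

Each of the $2^{|\mathcal D|}$ assignments of signs to $\mathcal D$ selects an array of cues. The assignment that agrees with the true patterns gives exactly the law of cues of strength $\gamma$.

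For every assignment, the observer runs the algorithm on the training synapses and forms the span $V$ of the $n$ estimates. Let $\Pi_V$ be the orthogonal projection onto $V$, and define the bounded score

$$W(V)=\frac1{NK}\sum_{\mu\ge0}w_\mu\|\Pi_V\eta^\mu\|^2.$$

Let $V_*$ come from the true assignment. For $\mu<n$ we have $\|\Pi_{V_*}\eta^\mu\|^2\ge N-\|\eta^\mu-x^\mu\|^2$. By Eq. (19), for any $\gamma>0$ we can choose $T$ and $M$ so that

$$\liminf\mathbb E\,W(V_*)\ge\int_0^\infty w\,q(\Lambda^{(d)}w^2)\,ds-\delta.\tag{25}$$

### B. Selection of a candidate

For the analysis, extend Eq. (2) to all pairs $i\ne j$, and write $\langle Q\rangle=N^{-2}\sum_{i\ne j}Q_{ij}$ for a matrix $Q$. Products and powers inside these brackets are entrywise. Put $X=N\Pi_V/\sqrt K$. Uniformly over subspaces of dimension at most $n$,

$$\langle X^2\rangle\le n/K,\qquad \langle XS\rangle=W(V)+O(K/N),\qquad |\langle XZ\rangle|\le\frac{n\|Z\|_{\rm op}}{N\sqrt K}.$$

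The error $O(K/N)$ is the omitted diagonal. The last bound has expectation $O(\sqrt{K/N})$.

Let $\bar X$ and $\bar Y$ have their entries clipped to $[-b,b]$, where $b\ge1$. Hölder's and Markov's inequalities give

$$|\langle XY\rangle-\langle\bar X\bar Y\rangle|\le\langle X^2\rangle^{1/2}\langle Y^4\rangle^{1/4}\Big[\big(\langle X^2\rangle/b^2\big)^{1/4}+\big(\langle Y^4\rangle/b^4\big)^{1/4}\Big].$$

Since $\mathbb E\langle Y^4\rangle=O(1)$, we can fix $b$, independently of $\gamma$, $T$ and $M$, so that

$$\mathbb E\sup_{\dim V\le n}|W(V)-\langle\bar X\bar Y\rangle|\le\delta+o(1).\tag{26}$$

Condition on the patterns, all the noise, the training synapses, and the random draws used to build the candidates. The candidates are then fixed. Each remaining pair is a test synapse independently, with probability $p'=\delta K/(N-(1-\delta)K)$. The observer computes

$$\hat W(V)=\frac1{p'N^2}\sum_{e\ \text{test}}\bar X_e\bar Y_e$$

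and selects a candidate $\hat V$ that maximizes it.

The conditional mean of $\hat W(V)$ differs from $\langle\bar X\bar Y\rangle$ by at most $b^2/N^2$ times the number of training synapses. This difference has expectation $O(K/N)$. By Bernstein's inequality, $\hat W(V)$ deviates from its conditional mean by more than $\delta$ with probability at most

$$2\exp\big(-\delta^3NK/(3b^4)\big).$$

Choose $\gamma$ so small that $2pL<\delta^3/(3b^4)$. With probability tending to one, $|\mathcal D|\le2pLNK$. A union bound then controls all $2^{|\mathcal D|}$ candidates at once. Together with Eq. (26) and the boundedness of $W$, this gives

$$\mathbb E\,W(\hat V)\ge\mathbb E\,W(V_*)-4\delta-o(1).\tag{27}$$

### C. Projection of the cue

Given the actual cue for pattern $\mu$, the observer returns $\Pi_{\hat V}\xi^\mu/\sqrt{\gamma_N}$. The noise in this cue is independent of $\hat V$. Equation (4) therefore gives

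$$m_N(\mu)\ge\frac1N\,\mathbb E\|\Pi_{\hat V}\eta^\mu\|^2-\frac n{N\gamma_N}.$$

The last term vanishes by (5). Sum with weights $w_\mu/K$, use Eqs. (25) and (27), and let $\delta\to0$. We obtain

$$\liminf\int_0^\infty w(s)\,m_N(\lfloor sK\rfloor)\,ds\ge\int_0^\infty w(s)\,q(\Lambda w(s)^2)\,ds .$$

Section V gives $\limsup m_N(\lfloor sK\rfloor)\le q(\Lambda w(s)^2)$ for every $s>0$. The two bounds force convergence in $L^1(w\,ds)$. The functions are monotone by Lemma 1 and their limit is continuous, so the convergence is locally uniform on $(0,\infty)$. This completes the proof of Theorem 1. ∎

## VII. Discussion

In the network studied here, failure of retrieval and loss of information occur at very different points. At the forgetting time scale that is best for attractor dynamics, the age up to which memories can be reconstructed is limited only by synaptic precision.

### A. Relation with other palimpsest networks

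Classical palimpsest capacities [1–4], the analysis of Ref. [5], and recent work on bounded synapses [12,13] concern the retrieval states of a specified network. Theorem 1 concerns all ways of reading the weights, given a weak cue.

Treating the other patterns as noise, as in signal-to-noise analyses [6–8], corresponds to replacing $f(\Lambda)$ by $\Lambda/4$ in Eq. (9). For $\tau=0.6$ and $\varepsilon=0$, that replacement gives a maximal age of about $0.57$, whereas the true value is infinite. The transition exists because $f$ saturates at $\ln 2$: a pattern that has been identified no longer interferes.

### B. Relation with matrix factorization

Goldt, Krzakala, Zdeborová and Brunel [14] formulated the reconstruction of memories from connectivity as Bayesian inference, and analyzed a bounded number of patterns. For fully observed matrices of sublinear rank, the problem is predicted to reduce to rank one [15]. Here the number of relevant patterns is at least proportional to the number of observations per neuron, so interference enters at leading order.

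Message passing for factorization at large rank was developed with statistical physics methods in Ref. [16]. Camilli and Mézard [17] proposed retrieving patterns and subtracting them one at a time, and analyzed this for equally weighted patterns by the replica method. Such subtraction is related to unlearning [18], and Eq. (11) is a soft version of it. The functions $q$ and $f$, and the use of an area identity to certify an algorithm, come from the rank-one theory of Deshpande, Abbe and Montanari [10]. Leaving out one color at a time is a form of the cross-fitting used in statistics.

### C. Relation with coding theory

Exponentially decreasing signal strengths are known to let iterative decoders reach channel capacity in sparse superposition codes [19,20]. Synaptic decay produces the same profile, with the matrices $\eta^\mu(\eta^\mu)^{\mathsf T}$ playing the part of codewords. Theorem 2(a) also parallels the entropy-to-contraction formula for the dimension of self-similar measures [21].

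The unequal strengths are essential to our algorithm. If $w$ is replaced by the indicator of $[0,\alpha]$ and the cue strength is $\gamma$, Eq. (17) gives $m_{t+1}\le\gamma+2m_t/[\alpha(1-m_t^2)]$. For $\alpha>2$ and small $\gamma$, this recursion never exceeds $O(\gamma)$, however small the noise.

### D. Network sparsity and limitations

Our proofs require $K=N^{o(1)}$ because they use locally tree-like neighborhoods. We expect the same formulas for all $1\ll K\ll N$, but we have not proved this. The efficient algorithm needs weak cues for a whole window of patterns, while the single-cue observer of Section VI uses exhaustive search. Whether Theorem 1 can be attained in polynomial time from one cue remains open. Finally, the algorithm keeps order $K$ estimates per neuron. It establishes what the synapses contain, and is not proposed as a model of cortical activity.
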